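# The price of minimizing the wrong discrepancy in single-shot batch active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-shot batch active learners choose which points to label by minimizing a mismatch between the batch and the unlabeled pool. The Discrepancy, the maximum mean discrepancy (MMD) and the nuclear discrepancy (ND) are three norms of one matrix, and the MMD is the cheapest to work with. We ask whether a batch of $n$ points that is exactly optimal for one criterion is nearly optimal for another. For the linear kernel we give a pool on which the MMD learner has constant mean squared error, while the ND learner has error $O(n^{-1/2})$. For the Gaussian kernel we determine all six approximation ratios up to absolute constants. The MMD learner loses a factor of order $\sqrt n$, even on an arbitrarily short interval, and no other choice of MMD kernel does better. For the Matérn kernel of smoothness $\gamma>1/2$ on $[0,1]^d$, it loses a factor of order $n^{1/2-\gamma/d}$, $\log n$ or $1$ in the ND, according as $d$ is larger than, equal to or smaller than $2\gamma$.

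**Keywords** Active learning · Nuclear discrepancy · Maximum mean discrepancy · Approximation ratio · Kernel methods

## 1 Introduction

Labels often cost much more than unlabeled data, so it pays to choose carefully which points to annotate. In single-shot batch active learning this choice is made once, before any label is seen. A natural strategy is to select the batch that minimizes a generalization bound.

Viering, Krijthe and Loog (2019) compare three such strategies for kernel regularized least squares. They show that, if the MMD uses the square of the model's kernel, the Discrepancy and the MMD are the spectral and Frobenius norms of the same matrix. They propose its nuclear norm as a third criterion, and find that it gives the lowest error in their realizable experiments.

The new criterion has a computational cost. The MMD is computed from a sum of kernel evaluations, whereas the ND needs an eigendecomposition for each candidate batch. This suggests a question that appears not to have been studied: *if we minimize the MMD, how close do we come to minimizing the ND?*

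Norm inequalities give only an upper bound. Two norms can be far apart and still select the same batch. For example, if the pool consists of copies of orthonormal vectors, rounding the ideal counts by largest remainders minimizes all three criteria at once. A lower bound needs a pool that forces a conflict between the criteria and contains no batch that resolves it. We construct such pools and obtain the exact order of the loss.

### 1.1 Overview and contributions

Section 2 reviews earlier work and Sect. 3 defines the approximation ratio. Sections 4, 5 and 6 treat the linear, Gaussian and Matérn kernels. Sections 7 and 8 contain a discussion and conclusions. Full proofs are in the Appendix. Our contributions are:

1. A separation between the exact MMD and ND learners in mean squared error.
2. Sharp approximation ratios between all three learners for the Gaussian kernel.
3. A proof that, for this model, the squared kernel is optimal up to a constant among all MMD kernels.
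4. Sharp ratios for Matérn kernels of smoothness above $1/2$.

**Table 1** Order of the worst-case factor lost with a budget of $n\ge2$ labels

| Model kernel | MMD learner, judged by ND | Discrepancy learner, judged by ND | MMD learner, judged by Discrepancy |
|---|---|---|---|
| Gaussian | $\sqrt n$ | $n$ | $\sqrt n$ |
| Matérn, $1/2<\gamma<d/2$ | $n^{1/2-\gamma/d}$ | $n^{1/2-\gamma/d}$ | $1$ |
| Matérn, $1/2<\gamma=d/2$ | $\log n$ | $\log n$ | $1$ |
| Matérn, $\gamma>d/2$ | $1$ | $1$ | $1$ |

## 2 Related work

Chattopadhyay et al. (2012) use the MMD to select batches. The Discrepancy comes from domain adaptation (Mansour et al. 2009; Cortes and Mohri 2014). The inequalities of Viering et al. (2019) bound our ratios by $\sqrt r$ or $r$, where the rank $r$ can be as large as the pool. Castellanos et al. (2025) study the ND under the name kernel trace distance, and compare it with the MMD and with Wasserstein distances. These comparisons concern the values of the criteria. We know of no earlier lower bounds for their minimizers.

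Analyses of herding and thinning bound the MMD that an algorithm attains (Chen et al. 2010; Pronzato 2021; Carrell et al. 2025). Mussmann (2026) bounds the approximation ratio of greedy selection for the criterion that it is itself minimizing. Our question is closer to a classical one in experimental design: how efficient does an optimal design remain when the criterion changes (Kiefer 1975; Harman 2004)? In our setting the conflict comes entirely from the finite budget, since with free weights the pool itself minimizes every criterion.

Several of our tools are known. The frame in Sect. 4 is the difference-set frame of Xia et al. (2005). The point masses at complex locations in Sect. 5 follow the theory of Hankel forms on Fock space (Janson et al. 1987). The eigenvalue estimates in Sect. 6 use truncation and localization in the tradition of Birman and Solomyak (1977); see Aleksandrov et al. (2002) and Rozenblum and Tashchiyan (2021) for closely related operators. We also use Prouhet's sign pattern and the averaging over half-spaces familiar from geometric discrepancy (Alexander 1990). The new step is to turn these ingredients into selection problems whose exact minimizers can be controlled.

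## 3 Setting and notation

Let $K$ be a kernel on $\mathcal X$ with $K(x,x)=1$ and feature map $\psi$. A pool $\hat P$ is a finite list of points, with repetitions allowed. A batch $\hat Q$ is a sublist of length $n$. We identify lists with their empirical distributions. For a signed measure $\nu$, write $\nu(g)=\int g\,d\nu$ and

$$
\Phi(x)=\psi(x)\psi(x)^T,\qquad M(\nu)=\int\Phi\,d\nu,\qquad M=M_{\hat P,\hat Q}=M(\hat P-\hat Q).
$$

Order the eigenvalues $\lambda_m$ of $M$ by decreasing absolute value, and put $\|M\|_p=\|\lambda\|_p$. Up to a common factor, the criteria of Viering et al. (2019) are

$$
\mathrm{disc}=\|M\|_\infty,\qquad \mathrm{MMD}=\|M\|_2,\qquad \mathrm{disc}_N=\|M\|_1 .
$$

This MMD has kernel $K^2$. The MMD of any other positive semi-definite kernel $K_{\mathcal L}$, with feature map $\varphi$, is $\|\int\varphi\,d(\hat P-\hat Q)\|$.

For $p,q\in\{1,2,\infty\}$, the *approximation ratio* $A_n(p,q)$ is the least $A\in[1,\infty]$ such that

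$$
\|M_{\hat P,\hat Q}\|_q\le A\min_{\hat Q'}\|M_{\hat P,\hat Q'}\|_q
$$

for every pool and every batch $\hat Q$ that minimizes $\|M_{\hat P,\hat Q}\|_p$. We define $A_n(K_{\mathcal L},q)$ in the same way, with $\hat Q$ minimizing the MMD of $K_{\mathcal L}$.

The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the model kernel and the domain, but not on the pool or on $n$.

## 4 The cost of changing the criterion

### 4.1 A bound in terms of the budget

We start with a simple observation: the size of the pool plays no role.

**Proposition 1** (Budget bound) *For every pool and batch,*

$$
\|M\|_1\le 2\sum_{m\le n}|\lambda_m|. \tag{1}
$$

*Consequently $A_n(p,q)\le 2n^{|1/p-1/q|}$.*

### 4.2 A separation in mean squared error

The factor $\sqrt n$ can be attained in a way that affects prediction. Take the linear kernel on the unit sphere, and let the labeling function $f$ be uniform on a ball around the origin. Write $L_{\hat P}(h,f)$ for the mean squared error on $\hat P$. Let $h$ minimize $L_{\hat Q}(h,f)+\mu\|h\|^2$, and define the relative error

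$$
\mathcal E_\mu(\hat Q)=\frac{\mathbb E_f L_{\hat P}(h,f)}{\mathbb E_f L_{\hat P}(0,f)} .
$$

**Theorem 1** (Linear kernel) *For $n=(4^m+2^m)/2$ and $m\to\infty$, there are pools of unit vectors in $\mathbb R^{2n+1}$ with the following properties.*

*(a) Every MMD-optimal batch has $\mathrm{disc}_N\ge 8/25-o(1)$, and $\mathcal E_\mu\ge 4/25-o(1)$ for all $\mu>0$.*

*(b) Every ND-optimal batch has $\mathrm{disc}_N\le 3n^{-1/2}$, and $\mathcal E_\mu\le 2n^{-1/2}$ for $0<\mu\le n^{-3/2}$.*

In these pools, one batch matches the pool almost perfectly except in a single direction. The MMD gives that direction so much weight that it spends 16% of the labels on outliers to correct it. These labels reveal almost nothing about the rest of the pool.

## 5 The Gaussian kernel

Theorem 1 uses a high dimension. The Gaussian kernel on a short interval has a rapidly decaying spectrum, so one might expect the learners to agree there. One might also hope to remove any disagreement by tuning the MMD kernel. Both expectations fail.

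**Theorem 2** (Gaussian kernel) *Let $K$ be Gaussian with any bandwidth, and let $\mathcal X\subseteq\mathbb R^d$ contain a line segment. There is an absolute constant $c>0$ such that:*

*(a) for all $p,q\in\{1,2,\infty\}$,*

$$
c\,n^{|1/p-1/q|}\le A_n(p,q)\le 2n^{|1/p-1/q|};
$$

*(b) for every positive semi-definite kernel $K_{\mathcal L}$ on $\mathcal X$,*

$$
A_n(K_{\mathcal L},1)\ge c\sqrt n\qquad\text{and}\qquad A_n(K_{\mathcal L},\infty)\ge c\sqrt n .
$$

**Proof sketch** We place $n$ points close together and give each a slightly displaced copy. The displacements form a finite difference, so moving all the points changes $M$ far less than moving only some. Just two batches are therefore competitive, and their errors can be prescribed freely in a space of dimension $n-1$. On a subspace of proportional dimension, the three criteria behave like the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. For (b), we average over random signs in this subspace.

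Part (b) needs no regularity of $K_{\mathcal L}$, which may also depend on $n$. Viering et al. (2019) chose $K^2$ to remove an approximation term from a generalization bound. Theorem 2 shows that this choice also gives, up to a constant, the best possible MMD substitute for either of the other two learners.

## 6 Matérn kernels

The Matérn kernel of smoothness $\gamma$ has as its RKHS the Sobolev space $H^s(\mathbb R^d)$, $s=\gamma+d/2$, with an equivalent norm (Wendland 2005, Chap. 10). For $n\ge2$, put

$$
\rho_n=\sum_{m\le n}m^{-s/d}\asymp
\begin{cases}
n^{1/2-\gamma/d},&\gamma<d/2,\\
\log n,&\gamma=d/2,\\
1,&\gamma>d/2.
\end{cases}
$$

**Theorem 3** (Matérn kernels) *Let $\mathcal X=[0,1]^d$. For every $\gamma>0$, all ratios $A_n(p,q)$ are $O(\rho_n)$, and $A_n(2,\infty)$ and $A_n(\infty,2)$ are bounded. For every $\gamma>1/2$,*

$$
A_n(2,1)\asymp A_n(\infty,1)\asymp\rho_n .
$$

**Proof sketch** The pool lies on a grid, with weights that shift its mean slightly. Selecting the grid leaves an error of small nuclear norm. We add decoys of negligible weight next to many grid points. Each decoy corrects a little of the shift and creates a local error. The MMD adds these local errors in quadrature and accepts the trade, while the ND charges $\rho_n$ times more for it. The main work is to show that no other batch corrects the shift more cheaply.

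For $\gamma=3/2$, the MMD learner is thus a constant-factor approximation of the ND learner exactly when $d\le2$. For $\gamma=5/2$ the condition is $d\le4$. The constants depend on $\gamma$, so this is consistent with the Gaussian limit in Theorem 2.

## 7 Discussion

Our lower bounds concern exact minimizers, so better optimization cannot remove them. The upper bounds extend to approximate minimizers, with the approximation factor multiplied in. We do not analyze the greedy rule used by Viering et al. (2019), and we report no experiments.

The examples have different strengths. Theorem 1 gives a constant gap in prediction error on particular pools, and does not say that the ND learner always predicts better. Theorems 2 and 3 concern ratios of the criteria. In their examples both values are small, and we claim no gap in prediction error.

Some cases remain open. For $\gamma\le1/2$, which includes the Laplace kernel, we have only upper bounds. The same is true of the Matérn ND learner when it is judged by the other two criteria. Theorem 2(b) does not cover MMD kernels chosen after seeing the pool.

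## 8 Conclusion

We have determined how much is lost by minimizing the MMD in place of the nuclear discrepancy. For the Gaussian kernel the loss is of the largest possible order, whichever MMD kernel is used. For Matérn kernels of smoothness above $1/2$, it is bounded exactly when the smoothness exceeds half the dimension. For the linear kernel, the choice of criterion can decide whether the mean squared error vanishes.

## Appendix

## A Background theory

### A.1 From weights to pools

**Lemma 1** *Let $P$ be a distribution on a finite set $Z$, with zero weights allowed, and call any list of $n$ points of $Z$ a batch. Let $\mathrm{obj}$ and $\mathrm{obj}'$ be two of our criteria, and let $Q^*$ be a batch. If every minimizer $Q$ of $\mathrm{obj}(P,\cdot)$ has $\mathrm{obj}'(P,Q)>A\,\mathrm{obj}'(P,Q^*)$, then the corresponding ratio is at least $A$.*

**Proof** Take pools on $Z$ that contain each point at least $n$ times and converge to $P$. There are finitely many batches, and the criteria are continuous in the weights. So eventually every minimizer for the pool is a minimizer for $P$, and the strict inequalities persist. ∎

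### A.2 Sobolev spaces

Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\hat\nu(\xi)=\int e^{-i\xi\cdot x}d\nu$. Let $\|\cdot\|_{H^s}$ be the Sobolev norm. Up to normalization, its dual norm is given by $\|\nu\|_{-s}^2=\int|\hat\nu|^2\langle\xi\rangle^{-2s}d\xi$. We use four standard facts.

- **(S1)** Multiplication by a fixed function in $C_c^\infty$ is bounded on $H^s$.
- **(S2)** For fixed $\phi\in C_c^\infty$ and $0<t\le1$, we have $\|\phi(\cdot/t)\|_{H^s}\lesssim t^{-\gamma}$.
- **(S3)** Smooth functions with disjoint supports satisfy $\|\sum g_i\|_{H^s}^2\lesssim\sum\|g_i\|_{H^s}^2$. For integer $s$ this is immediate. Otherwise use the Gagliardo double integral, in which at most two summands are nonzero at any pair of points.
- **(S4)** If $\omega$ is finitely supported on a translate of $\ell\mathbb Z^d$ and $R\ge1/\ell$, then $\int_{|\xi|\le R}|\hat\omega|^2\lesssim R^d\sum_x\omega(\{x\})^2$. This follows from periodicity and Parseval's identity.

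## B Proofs

### B.1 Budget bound (Proposition 1)

The operator $M$ is a positive operator minus a positive operator of rank at most $n$. It therefore has at most $n$ negative eigenvalues. Its trace is zero, so these account for half of $\|M\|_1$. This proves (1), and hence

$$
\|M\|_1\le2\sqrt n\|M\|_2,\qquad \|M\|_1\le 2n\|M\|_\infty,\qquad \|M\|_2^2\le\|M\|_1\|M\|_\infty\le2n\|M\|_\infty^2 .
$$

Also $\|M\|_\infty\le\|M\|_2\le\|M\|_1$. If two criteria satisfy $F\le F'\le AF$, a minimizer of either is within a factor $A$ of optimal for the other. ∎

### B.2 Linear kernel (Theorem 1)

**The pool.** Let $\Omega\subset\mathbb F_2^{2m}$ be the zero set of $\kappa(x)=\sum_{i\le m}x_ix_{m+i}$. Factoring over coordinate pairs gives $\sum_x(-1)^{\kappa(x)+u\cdot x}=\pm2^m$, with a plus sign at $u=0$. Hence $|\Omega|=n$. For $u\in\mathbb F_2^{2m}$, put $f_u=n^{-1/2}((-1)^{u\cdot x})_{x\in\Omega}$. With $e_x$ the standard basis of $\mathbb R^\Omega$,

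$$
4^{-m}\sum_u f_uf_u^T=\frac{I_\Omega}{n},\qquad
\langle f_u,e_x\rangle^2=\frac1n,\qquad
\langle f_u,f_v\rangle^2=\frac{4^{m-1}}{n^2}=\frac{1+o(1)}{2n}\quad(u\ne v). \tag{2}
$$

Add orthonormal directions $w_0,\dots,w_n$, and let $\beta=n^{-1/2}$. The pool contains:

- $n^2$ copies of each *bulk point* $\sqrt{1-\beta}\,f_u\pm\sqrt\beta\,w_0$;
- one copy of each *basis point* $e_x$;
- one copy of each *outlier* $\sqrt{1-5\beta}\,w_j+\sqrt{5\beta}\,w_0$, for $1\le j\le n$.

In nuclear norm, $M(\hat P)$ is within $2n^{-2}$ of $(1-\beta)I_\Omega/n+\beta w_0w_0^T$. The batch of all basis points therefore has

$$
\mathrm{disc}_N\le2\beta+2n^{-2}. \tag{3}
$$

**The MMD minimizers.** Suppose a batch contains fractions $a,b,c$ of basis points, bulk points and outliers. Put $z=1-b-5c$. Let $S$ be the $\Omega$ block of $nM(\hat Q)$. Then $\operatorname{tr}S\le(a+b)n$. The quantity $\|S\|_2^2$ is a sum of squared inner products, so (2) gives

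$$
\|S\|_2^2\ge n\,(a+b+2ab+b^2/2-o(1)).
$$

Repeating an $f_u$ only increases this sum. Thus the $\Omega$ block contributes at least $c+2ab+b^2/2-o(1)$ to $n\|M\|_2^2$. The block of $w_1,\dots,w_n$ contributes $c-o(1)$, and the $w_0$ entry contributes $z^2-o(1)$. Uniformly over batches, $n\|M\|_2^2\ge G-o(1)$, where

$$
G=2c+2ab+\frac{b^2}2+z^2=\frac9{25}+\Big(z-\frac15\Big)^2+b\Big(2a+\frac b2-\frac25\Big). \tag{4}
$$

When $b=0$ these estimates are equalities up to $o(1)$, and the off-diagonal blocks contribute $O(\beta)$. Taking $b=0$ and $c\to4/25$ shows that every minimizer has $G\le9/25+o(1)$.

For a minimizer, $2c\le G$ gives $a+b\ge0.82-o(1)$. The last bracket in (4) is then at least $0.01-o(1)$. It follows that $b\to0$, $z\to1/5$ and $c\to4/25$.

**The errors.** The trained model satisfies $f-h=Rf$, where $R=\mu(M(\hat Q)+\mu I)^{-1}$. Hence $\mathcal E_\mu=\operatorname{tr}(M(\hat P)R^2)$.

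An MMD-optimal batch is orthogonal to a subspace of $\mathbb R^\Omega$ of dimension $cn$. Let $\Pi$ be the projection onto it. Then $R^2\succeq\Pi$, and

$$
\operatorname{tr}(M\Pi)=\operatorname{tr}(M(\hat P)\Pi)\ge c-o(1).
$$

Since $M$ has trace zero, $\operatorname{tr}(MB)\le\|M\|_1/2$ whenever $0\preceq B\preceq I$. This proves (a).

For any batch, the inequality $\lambda\mu^2/(\lambda+\mu)^2\le\mu/4$ for $\lambda\geq 0$ gives

$$
\mathcal E_\mu=\operatorname{tr}(MR^2)+\operatorname{tr}(M(\hat Q)R^2)\le\tfrac12\|M\|_1+\tfrac14n\mu .
$$

Together with (3), this proves (b). ∎

### B.3 Gaussian kernel (Theorem 2)

Ratios are at least one, so we may assume that $n$ is large. After restricting to the segment and rescaling, we work on an open interval with $K(x,y)=e^{-(x-y)^2/2}$. Translating a configuration does not change the eigenvalues of $M$, so we may put the origin anywhere in the interval.

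Use $\psi(x)=e^{-x^2/2}(x^j/\sqrt{j!})_{j\ge0}$. Then

$$
\Phi(x)=e^{-x^2}\sum_{r\ge0}x^rE_r,\qquad E_r=\sum_{i+j=r}\frac{e_ie_j^T}{\sqrt{i!\,j!}} .
$$

By Cauchy–Schwarz, for $r\ge1$,

$$
\|E_r\|_1\le\sqrt{(r+1)2^r/r!}\le(4e/r)^{r/2}. \tag{5}
$$

So $\Phi$ is analytic in nuclear norm. Let $V$ be the span of $\Phi^{(r)}(0)$ for $1\le r<n$. These derivatives are linearly independent, and they have trace zero because $\operatorname{tr}\Phi\equiv1$. By counting dimensions, $V$ is the trace-zero part of $\operatorname{span}(E_0,\dots,E_{n-1})$.

**Lemma 2** (Sequence norms inside $V$) *There are $B_1,\dots,B_k\in V$, with $k$ at least an absolute constant times $n$, such that for all real vectors $a$ and all $p\in\{1,2,\infty\}$,*

$$
\tfrac13\|a\|_p\le\Big\|\sum_i a_iB_i\Big\|_p\le4\|a\|_p .
$$

**Proof** For complex $z$, put $u(z)=e^{-|z|^2/2}(z^j/\sqrt{j!})_{j\ge0}$. Then $|\langle u(z),u(w)\rangle|=e^{-|z-w|^2/2}$. Let $W$ consist of the points of $4\mathbb Z+4i\mathbb Z$ with $\operatorname{Im}z>0$ and $|z|^2\le n/50$. Its size $k$ is of order $n$.

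Let $U$ have the columns $u(z)$ and $u(\bar z)$ for $z\in W$. The off-diagonal absolute row sums of $U^*U$ are at most $\sum_{j\in\mathbb Z^2\setminus\{0\}}e^{-8|j|^2}<1/2$. So its eigenvalues lie in $[1/2,3/2]$.

Choose $|\theta_z|=1$ so that $S_z=2\operatorname{Re}(\theta_zu(z)u(z)^T)$ has trace zero. We have $\sum a_zS_z=UDU^T$, where $D$ is diagonal with entries $a_z\theta_z$ and $a_z\bar\theta_z$. Therefore

$$
\tfrac12\|a\|_p\le\Big\|\sum a_zS_z\Big\|_p\le3\|a\|_p .
$$

Now $u(z)u(z)^T=e^{-|z|^2}\sum_rz^rE_r$. By (5), the term of order $r\ge n$ has nuclear norm at most $2^{-r}$. Delete these terms from $S_z$, and restore trace zero with a multiple of $E_0$. This gives $B_z\in V$ with $\|B_z-S_z\|_1\le2^{3-n}$. The resulting error in the sum is at most $k2^{3-n}\|a\|_p$, which is negligible. ∎

Next we realize elements of $V$ as errors of batches. Put $x_i=i\varepsilon$ for $0\le i<n$. For $T=\sum_rc_r\Phi^{(r)}(0)\in V$, define the finite-difference coefficients

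$$
a_i(T)=\sum_rc_r\varepsilon^{-r}(-1)^{r-i}\binom ri,\qquad
v_i(T)=\sum_rc_r\varepsilon^{1-r}(-1)^{r-1-i}\binom{r-1}i .
$$

They are linear in $T$, and $\sum_ia_i(T)=0$. As $\varepsilon\to0$,

$$
\sum_ia_i(T)\Phi(x_i)\to T,\qquad \sum_iv_i(T)\Phi'(x_i)\to T \tag{6}
$$

in nuclear norm. Given $T\ne T'$ in $V$, write $v_i=v_i(T-T')$ and set

$$
Q=(x_i)_i,\qquad Q'=(x_i+tv_i)_i,\qquad P=Q+\frac tn\sum_ia_i(T)\delta_{x_i}.
$$

Let $Z$ be the set of points of $Q$ and $Q'$. For small $|t|$, $P$ is a distribution on $Z$.

**Lemma 3** (Two competitive batches) *Let $\delta>0$. For all sufficiently small $\varepsilon$, and then all sufficiently small $t\ne0$,*

$$
\Big\|\frac ntM_{P,Q}-T\Big\|_1<\delta,\qquad \Big\|\frac ntM_{P,Q'}-T'\Big\|_1<\delta,
$$

*and every other batch $Q''$ on $Z$ has $\|\frac ntM_{P,Q''}\|_\infty>1/\delta$. This remains true if $v_0$ is changed by an amount that is sufficiently small given $\varepsilon$.*

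**Proof** The first two claims follow from (6) after letting $t\to0$.

Suppose that $Q''$ does not take exactly one point from each set $\{x_i,x_i+tv_i\}$. Then $M_{P,Q''}$ tends to a nontrivial combination of the $\Phi(x_i)$ as $t\to0$. This combination is nonzero because $K^2$ is strictly positive definite. So the rescaled error diverges.

For the remaining batches, let $r$ be the highest order of derivative in $T-T'$. Then $v_i=0$ for $i\ge r$, while $\varepsilon^{r-1}v_i\to w_i\ne0$ for $i<r$. The batch $Q''$ displaces the points in some nonempty proper subset $S$ of $\{0,\dots,r-1\}$. By (6), it suffices to show that $\|\sum_{i\in S}v_i\Phi'(x_i)\|_\infty\to\infty$ as $\varepsilon\to0$.

Vandermonde matrices are invertible, so $\sum_{i\in S}w_ii^j\ne0$ for some $0\le j\le|S|-1\le r-2$. By independence of the derivatives, there is a linear functional $F$, bounded in operator norm, with $F(\Phi'(x))=x^j+O(x^{r-1})$. Then

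$$
F\Big(\sum_{i\in S}v_i\Phi'(x_i)\Big)=\varepsilon^{j+1-r}\Big(\sum_{i\in S}w_ii^j+o(1)\Big)+O(1),
$$

which diverges. Finally, for fixed $\varepsilon$, the finite limits as $t\to0$ are continuous in $v_0$. ∎

**Proof of Theorem 2(a)** The upper bound is Proposition 1. Let $p\ne q$. Choose $T$ and $T'$ as multiples of $B_1$ and $\sum_iB_i$, in the appropriate order. By Lemma 2 we can arrange that

$$
\|T\|_p=1,\qquad\|T'\|_p=2,\qquad\|T\|_q\gtrsim k^{|1/p-1/q|}\|T'\|_q .
$$

For small $\delta$, Lemma 3 makes $Q$ the unique minimizer of the $p$-norm. Apply Lemma 1 with $Q^*=Q'$. ∎

**Proof of Theorem 2(b)** Let $\varphi$ be the feature map of $K_{\mathcal L}$. By Lemmas 1 and 3, it suffices to find $T,T'$ with $\|T\|_q\gtrsim\sqrt n\|T'\|_q$ for which the MMD of $K_{\mathcal L}$ strictly prefers $Q$ to $Q'$. The learner then selects a batch other than $Q'$, and all such batches are bad in the $q$-norm.

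*Case 1: at some point, $\limsup_{t\to0}\|\varphi(x+t)-\varphi(x)\|/|t|=\infty$.* Put the origin there, and take $T=\Phi'(0)$ and $T'=0$. Only $x_0$ is displaced. After multiplication by $n/|t|$, the MMD of $Q$ is independent of $t$, while that of $Q'$ is unbounded as $t\to0$. Since $\delta$ is arbitrary, both ratios are infinite.

*Case 2: there is no such point.* Then $\varphi$ is continuous, and the closed sets

$$
\{x:\ \|\varphi(y)-\varphi(x)\|\le j|y-x|\text{ whenever }|y-x|<1/j\},\qquad j\ge1,
$$

cover the interval. By Baire's theorem, $\varphi$ is Lipschitz on a subinterval. If it is constant there, all batches of any pool in that subinterval tie, and the pools from Case 1 again give infinite ratios.

Otherwise we use the fact that a Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative (Benyamini and Lindenstrauss 2000, Chap. 5). For every small $\varepsilon$, we can therefore place the origin so that $\varphi$ is differentiable at all the $x_i$ and $\varphi'(x_0)\ne0$.

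The pairs $(T,T')$ used below belong to a finite list that depends only on the $B_i$. Fix $\varepsilon$ small enough for Lemma 3 to apply to the whole list, and then place the origin. Define the linear maps

$$
\alpha(T)=\sum_ia_i(T)\varphi(x_i),\qquad \beta(T)=\sum_iv_i(T)\varphi'(x_i).
$$

With $\Delta=T-T'$, the rescaled MMDs of $Q$ and $Q'$ tend to $\|\alpha(T)\|$ and $\|\alpha(T)-\beta(\Delta)\|$. It is enough to arrange that

$$
\langle\alpha(T),\beta(\Delta)\rangle\le0. \tag{7}
$$

Indeed, if $\beta(\Delta)\ne0$, then (7) gives a strict preference for $Q$. If $\beta(\Delta)=0$, change $v_0$ slightly. This replaces $\beta(\Delta)$ by a nonzero multiple of $\varphi'(x_0)$, and one of the two signs satisfies (7).

Put $b_i=\langle\alpha(B_i),\beta(B_i)\rangle$, and choose $s_i=\pm1$ with $s_ib_i=|b_i|$. For an index $j$, let $\bar b$ be the mean of $|b_i|$ over $i\ne j$. With independent uniform signs $\epsilon_i$, set

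$$
\Delta=B_j+\frac1{\sqrt{k-1}}\sum_{i\ne j}\epsilon_iB_i .
$$

Then $\mathbb E\langle\alpha(\Delta),\beta(\Delta)\rangle\le|b_j|+\bar b$. In both cases below we take $T=T'+\Delta$.

For $q=1$, choose $j$ to maximize $|b_j|$, and let $T'=-2s_jB_j$. The left side of (7) has expectation at most $\bar b-|b_j|\le0$. Moreover, $\|T'\|_1\le8$ and $\|T\|_1\ge\sqrt{k-1}/3$.

For $q=\infty$, choose $j$ to minimize $|b_j|$, and let $T'=-2(k-1)^{-1/2}\sum_{i\ne j}s_i\epsilon_iB_i$. The expectation is now at most $|b_j|-\bar b\le0$. Moreover, $\|T'\|_\infty\le8/\sqrt{k-1}$ and $\|T\|_\infty\ge1/3$.

In each case some choice of signs satisfies (7). ∎

### B.4 Matérn kernels (Theorem 3)

We use the identity $\langle M(\nu)f,g\rangle_K=\nu(fg)$. Fix $\chi\in C_c^\infty((-\pi,\pi)^d)$ that equals one on $[0,1]^d$.

**Lemma 4** (Eigenvalue bound) *For every finitely supported signed measure $\nu$ on $[0,1]^d$,*

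$$
\|M(\nu)\|_\infty\asymp\|M(\nu)\|_2\asymp\|\nu\|_{-s},\qquad
|\lambda_m(M(\nu))|\lesssim m^{-s/d}\|\nu\|_{-s}.
$$

**Proof** Taking $f=\chi$ gives $\|\nu\|_{-s}\lesssim\|M(\nu)\|_\infty$.

For the upper bounds, expand $\chi f$ and $\chi g$ in Fourier series. By (S1), the singular values of $M(\nu)$ are at most a constant times those of the matrix

$$
\big(\langle a\rangle^{-s}\langle b\rangle^{-s}\hat\nu(-a-b)\big)_{a,b\in\mathbb Z^d}.
$$

Testing $\nu$ on $\chi$ times a periodic function shows that $\sum_{c\in\mathbb Z^d}|\hat\nu(c)|^2\langle c\rangle^{-2s}\lesssim\|\nu\|_{-s}^2$. Also $\max(|a|,|b|)\ge|a+b|/2$. So, for $R\ge0$, the part of the matrix with $|a|,|b|\ge R$ has squared Frobenius norm at most a constant times

$$
\|\nu\|_{-s}^2\sum_{|a|\ge R}\langle a\rangle^{-2s}\lesssim(1+R)^{d-2s}\|\nu\|_{-s}^2 .
$$

The case $R=0$ bounds $\|M(\nu)\|_2$. For $R\ge1$, the rest of the matrix has rank $O(R^d)$. For large $m$, choose $R\asymp m^{1/d}$ so that this rank is at most $m/2$. Then $m\lambda_m^2\lesssim m^{1-2s/d}\|\nu\|_{-s}^2$. Bounded $m$ is covered by the case $R=0$. ∎

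Lemma 4 and (1) give $\|M\|_1\lesssim\rho_n\|M\|_\infty$, and hence all the upper bounds of Theorem 3. For the lower bounds we may assume that $n$ is large and $1/2<\gamma\le d/2$. In particular, $d\ge2$ and $s>3/2$.

**The construction.** Let $L=2^J$ be the largest power of two with $(2L)^d\le n$. Put

$$
\ell=\frac1{2L},\qquad G=\ell\{1,\dots,2L\}^d,\qquad Y=\ell\{1,\dots,L\}^d,\qquad k=L^d\asymp n .
$$

The batch $Q_0$ contains each point of $G$ once, with all remaining entries at $(1,\dots,1)$. Each $y\in Y$ has a decoy

$$
y'=y+\eta e_1+hc_ye_2 .
$$

To define the signs $c_y$, let $r=\lceil s\rceil$. Take the $2^r$ coefficients of $\prod_{j=0}^{r-1}(1-z^{2^j})$ and repeat them periodically along the first coordinate of $Y$.

Let $\Gamma$ be a large constant. We choose $\eta$, $h$ and a local error size $\sigma$ as follows.

| | $h$ | $\eta$ | $\sigma$ |
|---|---|---|---|
| $\gamma<1$ | $0$ | $(\Gamma^2/k)^{1/(2-2\gamma)}$ | $\eta^\gamma$ |
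| $\gamma=1$ | $0$ | $\ell e^{-k/\Gamma^2}$ | $\eta\sqrt{\log(\ell/\eta)}$ |
| $\gamma>1$ | positive, sufficiently small given $n$ | $\Gamma\sigma/\sqrt k$ | $h\ell^{\gamma-1}$ |

In each case,

$$
\tau:=k\eta=\Gamma\sqrt k\,\sigma .
$$

As $n\to\infty$, we have $\eta,h=o(\ell)$ and $\sigma=o(\ell^\gamma)$. For $\gamma\ge1$ we also have $\tau=o(\ell^\gamma)$, and for $\gamma>1$ we have $\eta\le h$.

Let $Z$ consist of $G$ and the decoys, and set

$$
\nu_0=\frac\eta\ell\sum_{y\in Y}(\delta_{y+\ell e_1}-\delta_y),\qquad P=Q_0+\frac{\nu_0}n .
$$

The sum telescopes to $2L^{d-1}$ atoms of size $\eta/\ell\le1/2$. Thus $P$ is a distribution, $\nu_0$ has total variation $4\tau$, and $\nu_0(x_1)=\tau$, where $x_1$ denotes the first coordinate function. In particular,

$$
n\|M_{P,Q_0}\|_1\le4\tau . \tag{8}
$$

For a batch $Q$, write $E=n(P-Q)=\nu_0-\omega$. The measure $\omega=n(Q-Q_0)$ is integer-valued and has total mass zero.

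**Step 1: a minimizer must correct the mean.** In this step the constants do not depend on $\Gamma$. Consider the batch that replaces every $y\in Y$ by its decoy. We show that its error satisfies

$$
\|E\|_{-s}\lesssim\sqrt k\,\sigma+o(\tau). \tag{9}
$$

First omit the displacement along $e_2$. The Fourier transform of the error is then $\zeta(\xi)\sum_{y\in Y}e^{-i\xi\cdot y}$, where

$$
\zeta(\xi)=1-\frac\eta\ell+\frac\eta\ell e^{-i\ell\xi_1}-e^{-i\eta\xi_1},\qquad
|\zeta(\xi)|\le\min(\eta\ell|\xi|^2,\,2\eta|\xi|,\,2).
$$

On $|\xi|\le1/\ell$ we have $|\xi|^4\langle\xi\rangle^{-2s}\le1/\ell$. By (S4), this region contributes $O(\eta^2\ell\cdot k\ell^{-d})=O(\ell\tau^2)$ to the squared norm. Applying (S4) on dyadic shells, the other frequencies contribute at most a constant times

$$
k\sum_{R=2^j/\ell,\ j\ge0}\min(1,\eta R)^2R^{-2\gamma}\lesssim k\sigma^2 .
$$

For $\gamma>1$ we must add the displacement along $e_2$. By dominated convergence, as $h\to0$,

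$$
h^{-2}\Big\|\sum_y(\delta_{y'}-\delta_{y+\eta e_1})\Big\|_{-s}^2\to\int\xi_2^2\Big|\sum_yc_ye^{-i\xi\cdot y}\Big|^2\langle\xi\rangle^{-2s}d\xi .
$$

The sum in the integrand is a sum of at most $k$ distinct lattice exponentials, multiplied by $\prod_{j<r}(1-e^{-i2^j\ell\xi_1})$. This product is $O(\min(1,\ell|\xi|)^r)$. Since $r\ge s$, the same splitting of frequencies bounds the integral by $O(k\ell^{2\gamma-2})$. This proves (9).

Now let $Q$ minimize either the MMD or the Discrepancy. By Lemma 4, its error also satisfies (9), so $\|E\|_{-s}\lesssim\tau/\Gamma+o(\tau)$. Testing on $\chi x_1$ gives $|E(x_1)|\lesssim\|E\|_{-s}$. We fix $\Gamma$ so large that, for all large $n$,

$$
\|E\|_{-s}\le\tau,\qquad \omega(x_1)\ge\tau/2 . \tag{10}
$$

From here on, constants may depend on $\Gamma$.

**Step 2: a minimizer uses many decoys.** Let $S$ be the set of $y\in Y$ whose decoy occurs in $Q$. We show that $|S|\gtrsim k$.

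Fix a smooth $\phi$, supported in the ball of radius $1/4$, that equals one on the ball of radius $1/8$. For $y\in G$, let $z_y$ be the $\omega$-mass of $y$ together with its decoy, if it has one. Put $\phi_y=\phi((\cdot-y)/\ell)$. Since $z_y$ is an integer,

$$
-z_yE(\phi_y)=z_y^2-z_y\nu_0(\{y\})\ge z_y^2/2 .
$$

Test $E$ on $\sum_yz_y\phi_y$. By (S2), (S3) and (10),

$$
\sum_yz_y^2\lesssim\tau^2\ell^{-2\gamma}=o(k). \tag{11}
$$

If $\gamma\ge1$, this bound is $o(1)$, so every $z_y$ vanishes. Then $\omega(x_1)=\eta|S|$, and (10) gives $|S|\ge k/2$.

If $\gamma<1$, points may move between grid sites, and we use integrality again. For a unit vector $\theta$, the function $F_\theta(u)=\omega\{x:\theta\cdot x\le u\}$ is integer-valued and compactly supported. Hence

$$
\Big|\theta\cdot\int x\,d\omega\Big|=\Big|\int F_\theta\Big|\le\int F_\theta^2=\frac1{2\pi}\int_{\mathbb R}\frac{|\hat\omega(u\theta)|^2}{u^2}\,du .
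$$

Averaging over $\theta$ and using (10) gives

$$
\tau\lesssim\int|\hat\omega(\xi)|^2|\xi|^{-d-1}d\xi . \tag{12}
$$

We have $\|\omega\|_{-s}\le\|\nu_0\|_{-s}+\|E\|_{-s}\lesssim\tau$. For $R\ge1/\ell$, split the integral in (12) into three regions.

- On $|\xi|\le1$, testing on $\chi(x)(e^{-i\xi\cdot x}-1)$ gives $|\hat\omega(\xi)|\lesssim\tau|\xi|$. The contribution is $O(\tau^2)$.
- On $1\le|\xi|\le R$, we have $|\xi|^{-d-1}\lesssim R^{2\gamma-1}\langle\xi\rangle^{-2s}$. The contribution is $O(R^{2\gamma-1}\tau^2)$.
- On $|\xi|\ge R$, we use that $\omega$ lives on two translates of $\ell\mathbb Z^d$. By (S4) on dyadic shells, the contribution is $O(R^{-1}\sum_x\omega(\{x\})^2)$.

Take $R=\kappa/\eta$ for a constant $\kappa>0$. This exceeds $1/\ell$ for large $n$. Since $\tau=\Gamma^2\eta^{2\gamma-1}$, we obtain

$$
\tau\lesssim\kappa^{2\gamma-1}\tau+\frac\eta\kappa\sum_x\omega(\{x\})^2 .
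$$

Because $\gamma>1/2$, a small enough $\kappa$ absorbs the first term. Thus $\sum_x\omega(\{x\})^2\gtrsim k$.

For $y\in Y$ we have $0\le\omega(\{y'\})\le1+z_y$ and $\omega(\{y\})=z_y-\omega(\{y'\})$. Therefore

$$
\sum_x\omega(\{x\})^2\le6|S|+8\sum_yz_y^2 .
$$

By (11), $|S|\gtrsim k$ in this case too.

**Step 3: many decoys force a large nuclear norm.** For each $y\in Y$ there is a smooth $g_y$, supported within distance $\ell/4$ of $y$, with

$$
g_y(y)=0,\qquad g_y(y')\gtrsim\sigma,\qquad\|g_y\|_{H^s}\lesssim1 .
$$

For $\gamma<1$, take $\eta^\gamma\phi((x-y')/\eta)$. For $\gamma>1$, take $c_y\ell^{\gamma-1}(x-y)_2\,\phi_y(x)$. In both cases (S2) bounds the norm. For $\gamma=1$, take

$$
N^{-1/2}(x-y)_1\sum_{j=0}^{N-1}\phi((x-y)/t_j),\qquad t_j=2^{-j}\ell,\qquad N=\Big\lfloor\log_2\frac{\ell}{8\eta}\Big\rfloor .
$$

Its value at $y'$ is $\eta\sqrt N$, and its $L^2$ norm is bounded. With $\Psi(\xi)=|\xi|^{d+1}\widehat{x_1\phi}(\xi)$, its squared homogeneous Sobolev norm is a constant times $N^{-1}\int|\sum_j\Psi(t_j\xi)|^2|\xi|^{-d}d\xi$. This is bounded, because $\sum_j|\Psi(t_j\xi)|\lesssim1$ and $\int|\Psi(t\xi)||\xi|^{-d}d\xi$ is finite and independent of $t$.

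Since $P$ gives the decoys no weight, $-E(g_y)\gtrsim\sigma$ for every $y\in S$.

Fix $0\le j\le J$ and cut $Y$ into $2^{jd}$ equal cubic blocks. The *cell* of a block is the union of the cubes of side $\ell$ centered at its points. Since $|S|\gtrsim k$, a constant fraction of the blocks $I$ satisfy $|S\cap I|\gtrsim k2^{-jd}$. Among these, keep the largest class whose block indices agree modulo two. The open concentric doubles of their cells are disjoint.

For each retained block, let $f_I$ be $2^{-j\gamma}$ times a rescaled bump that equals one on the cell and is supported in its open double. Put

$$
g_I=|S\cap I|^{-1/2}\sum_{y\in S\cap I}g_y .
$$

By (S2) and (S3), the maps $a\mapsto\sum a_If_I$ and $a\mapsto\sum a_Ig_I$ are uniformly bounded from $\ell_2$ to $H^s$. The matrix $(E(f_Ig_{I'}))_{I,I'}$ is diagonal, and its diagonal entries have absolute value at least a constant times

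$$
2^{-j\gamma}\sigma\sqrt{k2^{-jd}}\asymp\tau2^{-js}.
$$

Hence, for some constant $c>0$, the operator $M(E)$ has at least $c2^{jd}$ singular values of at least this order. Letting $j$ vary gives $|\lambda_m(M(E))|\gtrsim\tau m^{-s/d}$ for $m\le ck$. Summing over $m$,

$$
n\|M_{P,Q}\|_1\gtrsim\tau\rho_n .
$$

This holds for every minimizer $Q$ of the MMD or the Discrepancy. Comparison with (8) and Lemma 1 complete the proof. ∎

## References

- Aleksandrov, A. B., Janson, S., Peller, V. V., & Rochberg, R. (2002). An interesting class of operators with unusual Schatten–von Neumann behavior. In *Function spaces, interpolation theory and related topics*. De Gruyter. arXiv:math/0103028.
- Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10, 115–136.
- Benyamini, Y., & Lindenstrauss, J. (2000). *Geometric nonlinear functional analysis*, Vol. 1. American Mathematical Society.
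- Birman, M. Sh., & Solomyak, M. Z. (1977). Estimates of singular numbers of integral operators. *Russian Mathematical Surveys*, 32(1), 15–89.
- Carrell, A. M., Gong, A., Shetty, A., Dwivedi, R., & Mackey, L. (2025). Low-rank thinning. In *ICML*. arXiv:2502.12063.
- Castellanos, A., Korba, A., Mozharovskyi, P., & Janati, H. (2025). Kernel trace distance: Quantum statistical metric between measures through RKHS density operators. arXiv:2507.06055.
- Chattopadhyay, R., Wang, Z., Fan, W., Davidson, I., Panchanathan, S., & Ye, J. (2012). Batch mode active sampling based on marginal probability distribution matching. In *KDD*, pp. 741–749.
- Chen, Y., Welling, M., & Smola, A. (2010). Super-samples from kernel herding. In *UAI*. arXiv:1203.3472.
- Cortes, C., & Mohri, M. (2014). Domain adaptation and sample bias correction theory and algorithm for regression. *Theoretical Computer Science*, 519, 103–126.
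- Harman, R. (2004). Minimal efficiency of designs under the class of orthogonally invariant information criteria. *Metrika*, 60, 137–153.
- Janson, S., Peetre, J., & Rochberg, R. (1987). Hankel forms and the Fock space. *Revista Matemática Iberoamericana*, 3, 61–138.
- Kiefer, J. (1975). Optimal design: Variation in structure and performance under change of criterion. *Biometrika*, 62, 277–288.
- Mansour, Y., Mohri, M., & Rostamizadeh, A. (2009). Domain adaptation: Learning bounds and algorithms. In *COLT*.
- Mussmann, S. (2026). The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.
- Pronzato, L. (2021). Performance analysis of greedy algorithms for minimising a maximum mean discrepancy. arXiv:2101.07564.
- Rozenblum, G., & Tashchiyan, G. (2021). Eigenvalues of the Birman–Schwinger operator for singular measures: The noncritical case. arXiv:2107.04682.
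- Viering, T. J., Krijthe, J. H., & Loog, M. (2019). Nuclear discrepancy for single-shot batch active learning. *Machine Learning*, 108, 1561–1599.
- Wendland, H. (2005). *Scattered data approximation*. Cambridge University Press.
- Xia, P., Zhou, S., & Giannakis, G. B. (2005). Achieving the Welch bound with difference sets. *IEEE Transactions on Information Theory*, 51, 1900–1907.
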